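# Biases Make Gradient Descent from the Zero-Asymmetric Initialization Factorially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang and Ma proved that a deep linear residual network with the zero-asymmetric (ZAS) initialization learns every target matrix in time polynomial in the depth $L$. We show that this guarantee fails once the layers have trainable biases, initialized at zero. In dimension one, training takes time $e^{\Omega(L)}$ on every data set with $\mathbb E[xy]\cdot\mathrm{Cov}(x,y)<0$. For an explicit class of data in every dimension, we prove matching upper and lower bounds: gradient flow takes time $(L!)^{1/2+o(1)}$. Both lower bounds hold for gradient descent with any learning rates up to a small multiple of $1/L$, the order of the stability limit. On the same data, freezing the hidden biases gives a gradient-flow rate independent of depth. We also prove a superpolynomial lower bound for the ReLU version of ZAS.

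## 1 Introduction

A good initialization can change the cost of training a deep network from exponential to polynomial. Shamir [1] showed that gradient descent needs $e^{\Omega(L)}$ iterations to fit a negative number by a product of $L$ scalars that start near one. Wu, Wang and Ma [2] removed this obstruction with the ZAS initialization, in which the hidden layers are identities and the output layer is zero. For every target, they obtained $\mathcal R(t)\le e^{-2t}\mathcal R(0)$ for the loss under gradient flow, and $O(L^3\log(1/\varepsilon))$ iterations for gradient descent. They proposed a nonlinear version of ZAS and left its analysis open.

We ask how far this guarantee extends, and begin with a very small change to the model:
$$\mathbf z_0=\mathbf x,\qquad \mathbf z_l=W_l\mathbf z_{l-1}+\mathbf b_l\quad(1\le l\le L),\qquad f(\mathbf x)=\mathbf z_L. \tag{1.1}$$
The guarantee already fails here. On the two data points $(9,11)$ and $(11,9)$, the network does no better than a constant predictor for a time of about $\sqrt{L!}$.

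**Our contributions.**

- We give a condition on the first two moments of the data under which gradient flow from ZAS needs time $e^{\Omega(L)}$. Under a stronger condition, we determine the time to be $(L!)^{1/2+o(1)}$ (Theorem 4.1). Such data exist in every dimension and do not depend on $L$.
- We prove the same lower bounds for gradient descent with any sequence of learning rates $\eta_t\le\kappa/L$, for a constant $\kappa>0$ (Theorem 4.6).
- For the nonlinear network and initialization of [2], with ReLU activation and skip width one, we show that gradient flow cannot fit any non-monotone data in polynomial time (Theorem 5.1).

### 1.1 Related work

**Linear networks.** Convergence is known under assumptions on the target or the initial loss [3, 4, 5], and for sufficiently wide or suitably scaled networks [6, 7, 8]. The proof in [2] needs none of these. It rests on the conserved differences between the Gram matrices of adjacent layers [9, 10]. Min, Vidal and Mallada [11] developed this into a general convergence bound, which was recently shown to be optimal [12]. These results concern networks without hidden biases. The conservation law with biases is also known [13], and we use it to prove a lower bound.

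The closest negative result is Shamir's [1]. For Xavier and near-identity initializations, it gives a lower bound $e^{\Omega(L)}$, along with an upper bound $e^{\tilde O(L)}$ under further conditions. We borrow its mechanism: a weight changes sign slowly when the product of the other weights is small. The passage from scalars to diagonal matrices is also noted there. Other negative results cover the exact identity initialization [3] and narrow Gaussian networks [7]. None of these applies to ZAS, whose output layer can initially take either sign. Our work is to show that the output layer takes the wrong sign and keeps it, and to control the biases well enough to find the leading term in the logarithm of the training time.

**Nonlinear networks.** The nonlinear version of ZAS is close to Fixup [14]. One-dimensional neural ODEs represent only monotone maps [15], and narrow residual networks obey related constraints when their residual branches are small [16]. Section 5 bounds the time that training needs to leave the monotone regime.

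## 2 Preliminaries

Let $W_l\in\mathbb R^{d\times d}$ and $\mathbf b_l\in\mathbb R^d$ in (1.1). The inputs have mean $\bar{\mathbf x}$ and covariance $vI$ with $v>0$. The labels are $\mathbf y=\bar{\mathbf y}+\Phi(\mathbf x-\bar{\mathbf x})$. The square loss is
$$\mathcal R=\frac12\mathbb E\|f(\mathbf x)-\mathbf y\|^2=\frac v2\|W_{L:1}-\Phi\|_F^2+\frac12\|f(\bar{\mathbf x})-\bar{\mathbf y}\|^2. \tag{2.1}$$
For general labels, the last expression is the excess loss over the best affine predictor. So for $d=1$ it covers every data set whose inputs are not all equal.

Write $\theta$ for the vector of all parameters. We study gradient flow and gradient descent:
$$\dot\theta=-\nabla\mathcal R(\theta),\qquad\qquad \theta(t+1)=\theta(t)-\eta_t\nabla\mathcal R(\theta(t)).$$
The flow exists for all time, because Cauchy–Schwarz gives
$$\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\nabla\mathcal R\|^2\le t\,\mathcal R(0). \tag{2.2}$$

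**Notations.** We write $W_{l:k}=W_l\cdots W_k$, and an empty product is the identity. The data are fixed and $L$ is sufficiently large. The positive constants $c,C$ depend only on the data and may change from line to line. All $o(1)$ terms refer to $L\to\infty$ and are uniform in time.

## 3 Zero-asymmetric initialization with biases

**Definition.** The *ZAS initialization* of (1.1) is $W_1=\dots=W_{L-1}=I$, $W_L=0$ and $\mathbf b_1=\dots=\mathbf b_L=0$.

The output bias alone lets the network represent every affine map, and it causes no difficulty.

**Proposition 3.1.** *Freeze $\mathbf b_1,\dots,\mathbf b_{L-1}$ at zero. Then gradient flow from ZAS satisfies $\mathcal R(t)\le e^{-2\lambda t}\mathcal R(0)$, where $\lambda>0$ is the least eigenvalue of the second moment matrix of $(\mathbf x,1)$.*

*Proof.* We repeat the argument of [2]. The loss depends on the weights only through their product, so each $W_{l+1}^{\mathsf T}W_{l+1}-W_lW_l^{\mathsf T}$ is conserved. This gives $W_{L-1:1}W_{L-1:1}^{\mathsf T}=(I+W_L^{\mathsf T}W_L)^{L-1}\succeq I$. Hence the gradient in $(W_L,\mathbf b_L)$ is at least as long as the gradient in $(W_{L:1},\mathbf b_L)$. The loss is $\lambda$-strongly convex in the latter variables, so $\dot{\mathcal R}\le-2\lambda\mathcal R$. ∎

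From now on all biases are trained.

**Definition.** The data are *misleading* if there are a unit vector $\mathbf n$ and numbers $\mu,y,g>0$ such that
$$\bar{\mathbf x}=\mu\mathbf n,\qquad \bar{\mathbf y}=y\mathbf n,\qquad \Phi\mathbf n=\Phi^{\mathsf T}\mathbf n=-g\mathbf n,\qquad \Delta:=\mu y-vg>0.$$
They are *strongly misleading* if also $\Delta^2>4(\mu^2+v)(1+2y)$. We put $R_*=vg^2/2$.

Here are three examples.

1. Let $d=1$, and suppose that the mixed moment $\mathbb E[\mathbf x\mathbf y]$ and the covariance have opposite signs. Negating the inputs or the labels only changes the signs of some parameters that start at zero. After such changes the data are misleading, with covariance $-vg$ and mixed moment $\Delta$. Here $R_*$ is the loss of the best constant predictor.
2. The points $(9,11)$ and $(11,9)$ have $\mu=y=10$ and $v=g=1$. They are strongly misleading.
3. Bitwise negation has $\mathbf x$ uniform on $\{0,1\}^d$ and $\mathbf y=\mathbf 1-\mathbf x$. Its linear part $\Phi=-I$ is the test target of [1, 2]. We have $v=1/4$, $g=1$ and $\mu=y=\sqrt d/2$. These data are misleading for $d\ge2$ and strongly misleading for $d\ge300$.

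**Lemma 3.2.** *On misleading data, gradient flow and gradient descent from ZAS keep the form $W_l=w_l\oplus W_l^\perp$, $\mathbf b_l=b_l\mathbf n$ with respect to $\mathbb R\mathbf n\oplus\mathbf n^\perp$. On this subspace,*
$$\mathcal R=R(w,b)+\frac v2\|W^\perp_{L:1}-\Phi^\perp\|_F^2,$$
*where $R$ is the one-dimensional loss (2.1) with means $\mu,y$ and target slope $-g$. The two parts evolve independently.*

*Proof.* Let $Q=2\mathbf n\mathbf n^{\mathsf T}-I$. The linear isometry $(W_l,\mathbf b_l)\mapsto(QW_lQ,Q\mathbf b_l)$ preserves the loss and the initialization. Both dynamics therefore stay in its fixed subspace, which is the one described. The formula follows from (2.1). ∎

It remains to study $R$. Put $z_0=\mu$, $z_l=w_lz_{l-1}+b_l$, and
$$u=w_L,\qquad \beta=b_L,\qquad p_l=w_{L:l+1},\qquad a=w_{L:1},$$
$$h=uz_{L-1}=\mu a+\sum_{l<L}b_lp_l,\qquad r=y-z_L=y-\beta-h,\qquad s=v(a+g).$$
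Thus $a$ is the slope, and $h$ is the part of the mean output that passes through the output weight. We have $R=s^2/(2v)+r^2/2$ and $-\nabla R=r\nabla z_L-s\nabla a$. In coordinates,
$$-\frac{\partial R}{\partial b_l}=rp_l,\qquad -\frac{\partial R}{\partial w_l}=p_l\,(rz_{l-1}-s\,w_{l-1:1}). \tag{3.1}$$

**Why the biases matter.** Initially $\dot u=\Delta>0$, although the target slope is negative. The hidden layers then fit the mean label long before $\beta$ can do so. After that, $u$ cannot return to zero, because it carries the mean. The slope can change sign only through $w_1$. When $w_1$ approaches zero, most other weights have size about $L^{-1/2}$, and their product is about $1/\sqrt{L!}$.

## 4 Main results

We treat the flow first. Its lemmas are stated in a form that also serves for gradient descent.

### 4.1 Continuous-time gradient descent

**Theorem 4.1.** *Run gradient flow on (2.1) from ZAS. Fix $0<\varepsilon<R_*$, and let $T_\varepsilon$ be the first time at which $\mathcal R\le\varepsilon$.*

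1. *If the data are misleading, then $T_\varepsilon\ge e^{cL}$.*
2. *If the data are strongly misleading, then $T_\varepsilon=(L!)^{1/2+o(1)}$.*

**Definition.** Let $q_l=w_l^2$ for $l<L$, and $q_L=1+u^2$. The *invariants* are
$$D_{k,l}=q_l-q_k-\sum_{j=k}^{l-1}b_j^2,\qquad 1\le k<l\le L.$$

**Lemma 4.2.** *The invariants vanish at ZAS and are constant under the flow. A gradient step of size $\eta$ changes each of them by at most $\eta^2\|\nabla R\|^2$.*

*Proof.* By (3.1), both $w_{l+1}\partial_{w_{l+1}}R$ and $w_l\partial_{w_l}R+b_l\partial_{b_l}R$ equal $sa-rp_lz_l$. So the first-order change of $D_{k,l}$ vanishes. The second-order change is a signed sum of squares of distinct coordinates of the step. ∎

We use two thresholds:
$$\beta_0=\frac{\Delta}{2\mu},\qquad h_0=\frac{\mu\Delta}{4(\mu^2+v)}.$$
Strongly misleading data are exactly those with $2h_0\beta_0>1+2y$.

Define a measure on time by $d\nu=r\,dt$ for the flow, and by $\nu(\{t\})=\eta_tr(t)$ for gradient descent. In both cases,
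$$b_l(t)=\int_{[0,t)}p_l\,d\nu,\qquad \beta(t)=\nu([0,t)). \tag{4.1}$$
Call a trajectory *regular on $[0,T]$* if the following conditions hold there.

- **(C1) Signs.** All $w_l$, all $b_l$ and $r$ are nonnegative.
- **(C2) Invariants.** $|D_{k,l}|\le1/L$ for all $k<l$.
- **(C3) Size bounds.** $p_l\le L^2$ for $l\ge1$, and $u^3\le4yb_{L-1}+8L^{-3/2}$. In discrete time, also $b_l(t+1)\le2b_l(t)+1/L$ for $t<T$ and $l<L$.
- **(C4) Fast start.** $\nu\{t<T:h(t)<h_0\}\le2yL^{-1/3}$.

Condition (C1) gives $\mu a\le h\le y$, $\beta\le y$, $r\le y$ and $vg\le s\le C$. Since $ub_{L-1}\le h$, multiplying the cubic bound in (C3) by $u$ gives
$$u^2\le2y+o(1). \tag{4.2}$$
By (C2), all parameters on a regular trajectory are then at most $C$.

The next lemma shows that $u$ is pushed away from zero as long as $\beta\le\beta_0$.

**Lemma 4.3.** *At a point satisfying (C1), $\beta\le\beta_0$ and $h\le\frac32h_0$, we have*
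$$-\partial_{w_l}R\ge\tfrac{\Delta}{8}\,p_l\,w_{l-1:1}\qquad(1\le l\le L).$$
*In particular, no parameter decreases there, and neither does $h$. If these hypotheses hold at all times up to $t$, then the elapsed time $\tau$ is at most $L^{-1/3}$. Here $\tau=t$ for the flow, and $\tau=\sum_{t'<t}\eta_{t'}$ for gradient descent with $\eta_{t'}\le1/L$.*

*Proof.* We have $z_{l-1}\ge\mu w_{l-1:1}$ and
$$\mu r-s\ge\Delta-\mu\beta-(\mu+v/\mu)h\ge\Delta/8.$$
The first claim follows from (3.1).

For the second, the hidden weights stay at least $1$, so $u\ge\Delta\tau/8$. Integrating or summing once more gives $w_l\ge1+\frac12(\Delta/8)^2\tau(\tau-1/L)$ for $l<L$. If $\tau>L^{-1/3}$, then
$$h\ge\mu a\ge cL^{-1/3}(1+cL^{-2/3})^{L-1}>\tfrac32h_0,$$
a contradiction. ∎

The central estimate says that each bias limits its own growth.

**Lemma 4.4.** *On a regular trajectory, $b_k\le C(\log L)^{3/2}/(L-k)$ for every $k<L$. Consequently,*
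$$p_1^2\le\prod_{n=1}^{L-1}\Big(w_1^2+\frac{C\log^3L}{n}\Big). \tag{4.3}$$

*Proof.* We first show that
$$w_l^{L-l-1}\le L^3\qquad(l<L). \tag{4.4}$$
This is clear if $w_l^2<1+2/L$. Otherwise (C2) gives $u^2\ge1/L$ and $w_j^2\ge(1-1/L)w_l^2$ for $l<j<L$. Then $L^2\ge p_l\ge\frac12L^{-1/2}w_l^{L-l-1}$, which proves (4.4).

Fix $k$ and put $n=L-k$. Since $b_k\le C$, we may assume $n\ge60\log L$. Let
$$\alpha=\frac{6\log L}{n}\le\frac1{10},\qquad J=\Big\lfloor\frac1{2\alpha}\Big\rfloor.$$
For $k\le l\le k+2J$ we have $L-l-1\ge n/2$, so $w_l\le e^\alpha$ by (4.4). Hence $p_k\le e\,p_l$ for these $l$, at all times. Integrating in (4.1) gives
$$b_l\ge b_k/e\qquad(k\le l\le k+2J).$$

A large bias thus forces a whole block of large biases. By (C2), this block pushes down the weights that precede it. For $k<l\le k+J$,
$$w_l^2\le w_{k+2J}^2+\frac1L-\sum_{j=k+J}^{k+2J-1}b_j^2\le1+4\alpha-\frac{Jb_k^2}{8}.$$
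Using $w\le e^{(w^2-1)/2}$, we obtain
$$p_k=w_{k+J:k+1}\,p_{k+J}\le eL^2\exp(-J^2b_k^2/16).$$
So $p_k\le eL^{-2}$ whenever $b_k\ge\gamma:=8\sqrt{\log L}/J$.

When $b_k$ first reaches $\gamma$, it is at most $2\gamma+1/L$, by continuity or by (C3). The total mass of $\nu$ is at most $y$. Therefore, at all times,
$$b_k\le2\gamma+1/L+eyL^{-2}\le C(\log L)^{3/2}/n.$$
Finally, (C2) gives $w_l^2\le w_1^2+C\log^3L/(L-l+1)$ for $2\le l\le L$. Multiplying these bounds proves (4.3). ∎

**Lemma 4.5.** *There is a constant $\delta\in(0,1/4)$ with the following property. A trajectory that is regular on $[0,T]$ has $\beta(T)\le\beta_0-c$ if either*

1. *$w_1^2\ge1-\delta$ throughout $[0,T]$, or*
2. *the data are strongly misleading.*

*Proof.* By (4.1), $b_l(T)^2\ge2\int_{[0,T)}b_lp_l\,d\nu$, with equality for the flow. Summing over $l<L$ gives
$$\sum_{l<L}b_l(T)^2\ge2\int_{[0,T)}(h-\mu a)\,d\nu.$$
Lemma 4.4 gives $\int a\,d\nu=\int w_1p_1\,d\nu\le Cb_1(T)=o(1)$. Condition (C4) gives $\int h\,d\nu\ge h_0\beta(T)-o(1)$. With (C2), at time $T$ we get
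$$2h_0\beta\le1+u^2-w_1^2+o(1). \tag{4.5}$$
In case 2, the right side is at most $1+2y+o(1)$ by (4.2), and the claim follows.

In case 1, (C2) gives $w_l^2\ge1-2\delta$ for all $l<L$. So $p_{L-1-j}\ge(1-2\delta)^{j/2}p_{L-1}$ at all times, and by (4.1) the same inequality holds for the biases. Since $p_{L-1}=u$,
$$y\ge h\ge ub_{L-1}\sum_{j=0}^{L-2}(1-2\delta)^j\ge\frac{ub_{L-1}}{4\delta}.$$
Now (C3) gives $u^2\le4y\sqrt\delta+o(1)$. Choose $\delta$ with $\delta+4y\sqrt\delta\le h_0\beta_0$. Then (4.5) gives $\beta\le\beta_0/2+o(1)$. ∎

Fix this $\delta$ and put $\Lambda=(\log L)^3/L$. On a regular trajectory, (3.1) and (4.3) give
$$\partial_{w_1}R\le Cp_1,\qquad p_1\le\begin{cases}e^{-\delta L/5}&\text{if }w_1^2\le1-\delta/2,\\[2pt] (L!)^{-1/2+o(1)}&\text{if }w_1^2\le4\Lambda.\end{cases} \tag{4.6}$$
Indeed, the product in (4.3) is at most $\exp(-\delta(L-1)/2+C\log^4L)$ in the first case, and at most $(C\log^3L)^{L-1}/(L-1)!$ in the second.

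*Proof of Theorem 4.1.* Put $\omega=1-\delta$ for part 1 and $\omega=0$ for part 2. Let $T\le\infty$ be the first time at which $w_1^2=\omega$ or $\beta=\beta_0$.

**Step 1: the flow is regular up to time $T$.** Condition (C2) holds with zero error. In particular, $w_l\ge w_1>0$ for $l<L$ and $t<T$.

For (C1), note that $\dot u(0)>0$ and $r(0)>0$. Suppose there is a first time in $(0,T)$ at which $u$ or $r$ vanishes. Up to that time the biases are nonnegative, so (C1) holds. If $u=0$, then $h=0$ and Lemma 4.3 gives $\dot u>0$. If $r=0$, then
$$\dot r=s\langle\nabla z_L,\nabla a\rangle\ge s\,z_{L-1}w_{L-1:1}>0.$$
Neither can happen at a first zero. This proves (C1).

By Lemma 4.3, until $h$ reaches $h_0$ we have $t\le L^{-1/3}$, $w_1\ge1$ and $\beta\le yL^{-1/3}$. So $h$ reaches $h_0$ at a time $t_0<T$ with $t_0\le L^{-1/3}$. The same lemma keeps $h\ge h_0$ from $t_0$ to $T$. This proves (C4).

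For (C3), we have $u\dot u=rh-sa\le ry$ and $\dot b_{L-1}=ru$. Hence $u^3\le3yb_{L-1}$.

To bound $p_l$, suppose $t\le t_0$ and $u\le L^{-1/2}$. The invariants give $1\le w_l^2\le1+1/L$ for $l<L$, and $\sum_{l<L}b_l^2\le1/L$. Thus $p_l\le2$, $z_{L-1}\le2(\mu+1)$ and $h<h_0$. It follows that $u$ first reaches $L^{-1/2}$ at a time $t_1<t_0$. On $[0,t_1]$ we have $\dot u\le Cr$, and so $\dot b_l\ge ru\ge cu\dot u$. Therefore
$$b_l\ge c/L\qquad(l<L,\ t_1\le t\le T). \tag{4.7}$$
After $t_1$, this gives $p_l\le h/b_l\le CL$. So (C3) holds.

**Step 2: the lower bounds.** Up to time $T$ we have $a\ge0$, so $\mathcal R\ge R_*$ and $T_\varepsilon\ge T$. Suppose that $T$ is finite. Lemma 4.5 excludes $\beta(T)=\beta_0$, so $w_1(T)^2=\omega$.

In part 1, $w_1$ must cross the interval $[\sqrt{1-\delta},\sqrt{1-\delta/2}]$ downwards. By (4.6), this takes time at least $e^{cL}$.

In part 2, let $T'$ be the last time before $T$ at which $w_1^2=4\Lambda$. Then (4.6) gives
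$$T-T'\ge(L!)^{1/2-o(1)}. \tag{4.8}$$

It remains to prove the upper bound in part 2.

**Step 3: reaching $w_1=0$.** Between $t_0$ and $T$, (4.7) and the invariants give $w_l\ge c\sqrt{l-1}/L$ for $2\le l<L$.

We also have $u\ge cL^{-1/2}$ there. Indeed, if $u\le L^{-1/2}$, then $w_l^2\le1+1/L$ and $\sum_{l<L}b_l^2\le2$. So $z_{L-1}\le C\sqrt L$, while $uz_{L-1}\ge h_0$.

Multiplying these bounds,
$$p_1\ge\rho:=cL^{-1/2}(c/L)^{L-2}\sqrt{(L-2)!}=(L!)^{-1/2-o(1)}.$$
By (3.1), at every time,
$$\frac d{dt}(w_1-\mu b_1)=-sp_1. \tag{4.9}$$
The quantity $w_1-\mu b_1$ is bounded by a constant up to time $T$. Hence $T\le C/\rho$, and $w_1(T)=0$.

The mean is fitted very accurately at this time. On $[T',T]$, the weights $w_2,\dots,w_L$ are at least $c/L$, so
$$\|\nabla a\|\le CL^{3/2}p_1\le(L!)^{-1/2+o(1)}.$$
Since $\|\nabla z_L\|\ge1$,
$$\frac d{dt}r^2=-2r^2\|\nabla z_L\|^2+2rs\langle\nabla z_L,\nabla a\rangle\le-r^2+s^2\|\nabla a\|^2.$$
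Together with (4.8), this gives
$$R(T)-R_*=r(T)^2/2\le(L!)^{-1+o(1)}. \tag{4.10}$$

**Step 4: leaving the plateau.** Consider the ball of radius $L^{-2}$ around the scalar parameters at time $T$. Inside it, the relative changes of $w_2,\dots,w_L$ sum to $O(L^{-1/2})$. So $p_1$ stays within a factor $2$ of $p_1(T)\in[\rho,1]$. Also $|a|\le2L^{-2}$, and hence $s\ge vg/2$.

By (4.9), $\|\nabla R\|\ge c\rho$ in the ball, and the flow leaves it within time $C/\rho$. Along the way, the loss drops by at least $c\rho L^{-2}$. By (4.10), the gap $G=R_*-R$ is then at least $c\rho L^{-2}$.

At all later times, $G\le vg|a|=vg|w_1p_1|$. Moreover $|w_1|\le2$, since otherwise the invariants would give $|a|>2^{L-1}$, contradicting $R\le R(0)$. Using only the gradient of the first layer,
$$\dot G\ge p_1^2\big(r^2+(\mu r-s)^2\big)\ge c\,p_1^2R\ge c\,G^2R.$$
While $R\ge\varepsilon/2$, the positive quantity $1/G$ therefore decreases at rate at least $c\varepsilon$. So $R\le\varepsilon/2$ by time $CL^2/(\varepsilon\rho)=(L!)^{1/2+o(1)}$.

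The other term in Lemma 3.2 is a bias-free ZAS problem. It decays by the factor $e^{-2vt}$ [2, Theorem 4.1], so it is also below $\varepsilon/2$ by then. ∎

**Remark.** Widening the hidden layers by the zero padding of [2] does not help. The added units have zero forward and backward signals, so their weights and biases never move. Theorems 4.1 and 4.6 hold for every such width.

### 4.2 Discrete-time gradient descent

**Theorem 4.6.** *For misleading data there is a constant $\kappa>0$ with the following property. Gradient descent on (2.1) from ZAS, with any learning rates $0<\eta_t\le\kappa/L$, satisfies $\mathcal R(t)\ge R_*$ for all $t\le e^{cL}$. For strongly misleading data, this holds for all $t\le(L!)^{1/2-o(1)}$.*

The learning rates may be chosen adaptively. The range includes the rates $O(L^{-3})$ of [2].

No constant learning rate of order larger than $1/L$ is linearly stable at a solution. Indeed, at every global minimum of $R$, the Hessian has an eigenvalue at least
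$$v\|\nabla a\|^2=vg^2\sum_lw_l^{-2}\ge vLg^{2-2/L}.$$
This is the known growth of sharpness with depth [17, 5].

#### 4.2.1 Overview of the proof

Lemmas 4.2–4.5 already cover discrete time, so the task is to prove regularity. The crude bound $p_l\le L^2$ is too weak to control steps of size $1/L$. We instead carry the inequality
$$p_l\le1+12yL\,b_l$$
through an induction. Together with $\sum_{l<L}b_lp_l\le y$, it gives $\sum_lp_l^2=O(L)$. From this we show that the Hessian is $O(L)$ near each iterate. Each step then decreases the loss and preserves the signs, and the total drift of the invariants is at most $1/L$. Appendix A gives the details.

## 5 An extension to nonlinear residual networks

Take the residual network of [2, Section 6] with input, output and skip dimensions equal to one, block width $m$, and $\sigma(z)=\max(z,0)$:
$$z_0=V_0x,\qquad z_l=z_{l-1}+\sum_{j=1}^mU_{lj}\,\sigma(V_{lj}z_{l-1}),\qquad f(x)=U_{L+1}z_L.$$
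The modified ZAS (mZAS) initialization sets every $U$ to zero and draws every $V$ independently from $\mathcal N(0,1)$. The loss is $\mathcal R=\frac12\sum_i(f(x_i)-y_i)^2$.

**Theorem 5.1.** *Fix a finite data set. For all large $L$ and all $m\ge1$, with probability at least $1-42/L$, gradient flow from mZAS keeps $f$ monotone for all*
$$t\le m^{-1}\exp\big(cL\min\{1,\,m/\log L\}\big).$$

For example, the network can fit $(1,2)$ and $(-1,1)$ with a single neuron, but every monotone $f$ with $f(0)=0$ has loss at least $1/2$ on them. So the convergence theorem of [2] does not extend to mZAS under its linear width condition, that the width be at least the input dimension.

*Proof.* Put $M=2m+8\log L$ and
$$A_l^\pm=1+\sum_{j:\,\pm V_{lj}>0}U_{lj}V_{lj},\qquad S_l^\pm=\sum_{j:\,\pm V_{lj}(0)>0}V_{lj}(0)^2.$$
We work on the event that all $V$'s are initially nonzero and
$$\max_{l,\pm}S_l^\pm\le M,\qquad V_0(0)^2\le L,\qquad \sum_lS_l^\pm\ge mL/4\ \text{ for both signs}.$$
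The first condition fails with probability at most $1/L$, since $\Pr(\chi_m^2>M)\le2^{m/2}e^{-M/4}\le L^{-2}$. The second fails with probability at most $1/L$, by Markov's inequality. Each sum in the third has mean $mL/2$ and variance $5mL/4$, so the third fails with probability at most $40/L$.

Let $T$ be the first time at which some $A_l^\pm$ equals $1/2$. Before $T$, and as long as no $V$ vanishes,
$$f(x)=U_{L+1}V_0\,x\prod_lA_l^\pm\qquad\text{for }\pm V_0x>0.$$
So $f$ is monotone and the loss is smooth in the parameters. Define two clocks, starting at zero, by
$$\dot\tau_\pm=\sum_{i:\,\pm V_0x_i>0}(y_i-f(x_i))f(x_i).$$
For $\pm V_{lj}>0$, the flow reads $\dot U_{lj}=\dot\tau_\pm V_{lj}/A_l^\pm$ and $\dot V_{lj}=\dot\tau_\pm U_{lj}/A_l^\pm$. Fix a sign and drop it from the notation. With $\vartheta_l=\int_0^t\dot\tau/A_l$, the solution is
$$U_{lj}=V_{lj}(0)\sinh\vartheta_l,\qquad V_{lj}=V_{lj}(0)\cosh\vartheta_l,$$
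$$A_l=1+\tfrac12S_l\sinh2\vartheta_l,\qquad \tau=\int_0^{\vartheta_l}\big(1+\tfrac12S_l\sinh2\varphi\big)\,d\varphi.$$
Also $V_0^2-U_{L+1}^2$ is conserved. Hence no $V$ vanishes, and (2.2) gives $|U_{L+1}V_0|\le L+t\mathcal R(0)$.

If $\tau\le0$, the integrand lies in $[1/2,1]$, so $2\tau\le\vartheta_l\le\tau$ and $A_l\le1+S_l\tau$ for every $l$.

Suppose $T<\infty$, and take a sign and a layer with $A_l(T)=1/2$. Then $\vartheta_l<0$ and $\sinh(2|\vartheta_l|)\ge1/M$. So $\vartheta_l\le-1/(4M)$ and $\tau(T)\le-1/(8M)$. The clock has therefore crossed $[-1/(8M),-1/(16M)]$. On this interval, $\prod_lA_l\le e^{-K}$ with $K=mL/(64M)$, and so $|\dot\tau|\le C(L+T)e^{-K}$. Consequently,
$$T(L+T)\ge c\,e^K/M.$$
Since $M\le10m\log L$ and $K\ge cL\min\{1,m/\log L\}$, this gives $T\ge m^{-1}e^{K/3}$ for large $L$. ∎

## 6 Conclusion

Under ZAS, the first gradient chooses the sign of the output layer. Without hidden biases, this choice never obstructs convergence of the flow. With them, it can be wrong, and correcting it can take time $(L!)^{1/2+o(1)}$. A related obstruction affects the ReLU version of ZAS.

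Our hypotheses are open conditions on the data when $d=1$. For $d>1$ they use an exact alignment of the means with the target, and we do not know whether the slowdown persists under perturbations of a fixed size. The matching upper bound and the ReLU result are proved for gradient flow only, and the latter only for skip width one.

## A Proof for discrete-time gradient descent

By Lemma 3.2 it suffices to treat $R$, and $\theta$ now denotes the $2L$ scalar parameters. Put $\omega=1-\delta$ for the first claim of Theorem 4.6 and $\omega=\Lambda$ for the second. Call iterate $t$ *good* if it satisfies the following.

- **(G1)** Condition (C1) holds.
- **(G2)** $\sum_{t'<t}\eta_{t'}\|\nabla R(t')\|^2\le2(R(0)-R(t))$.
- **(G3)** $p_l\le1+12yLb_l$ for $1\le l<L$, and $u^3\le4yb_{L-1}+8L^{-3/2}$.
- **(G4)** $w_1^2\ge\omega$ and $\beta\le\beta_0$.

The initial point is good. Take $\kappa\le\min\{1,1/(2R(0))\}$. Then (G2) and Lemma 4.2 imply (C2). The constants $C$ below do not depend on $\kappa$, which we will decrease finitely many times.

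### A.1 Smoothness near good iterates

For $1\le l\le L$, let $h_l=p_{l-1}z_{l-1}=\mu a+\sum_{j<l}b_jp_j$. Under (C1), $0\le h_l\le h_L=h\le y$.

**Lemma A.1.** *At a good iterate, $\sum_{l<L}p_l^2\le CL$ and $\sum_{l<L}h_l/w_l^2\le5yL$.*

*Proof.* By (G3),
$$\sum_{l<L}p_l^2\le\sum_{l<L}p_l+12yLh\le\frac12\sum_{l<L}p_l^2+\frac L2+12y^2L.$$
This proves the first bound.

Let $k$ be the largest index below $L$ with $w_k<1/2$, or $k=0$ if there is none. By (C2), $w_l\le0.6$ for $l\le k$ and $b_l\le0.6$ for $l<k$. Hence $z_l\le\mu+2$ for $l<k$. Since $p_k\le C\sqrt L$,
$$\sum_{l\le k}h_l\le\sum_{l\le k}\min\{y,\ C\sqrt L\,(0.6)^{k-l}\}\le C\log L.$$
By (G4) and (C2), $w_l^2\ge\Lambda/2$ for all $l<L$. So the indices $l\le k$ contribute at most $C\log L/\Lambda=o(L)$ to the second sum. The other indices contribute at most $4yL$. ∎

**Lemma A.2.** *On the ball of radius $\frac12L^{-1/2}$ around a good iterate $\theta$, each of $a,h,z_L,R$ has gradient norm at most $C\sqrt L$ and Hessian norm at most $CL$.*

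*Proof.* Let $\xi$ have nonnegative entries and $\|\xi\|\le L^{-1/2}$. A tilde denotes a value at $\theta+\xi$. We first show that $\tilde h\le C$.

Keep $k$ from the previous proof. For $l\le k$,
$$\tilde z_l-z_l\le0.7(\tilde z_{l-1}-z_{l-1})+(\mu+3)L^{-1/2}.$$
So $\tilde z_k-z_k\le CL^{-1/2}$, and the difference is zero if $k=0$. For $k<l<L$ we have $w_l\ge1/2$, so Cauchy–Schwarz gives $\prod_{k<l<L}\tilde w_l/w_l\le e^2$.

Put $P_l=w_{L-1:l+1}$ and $P=(P_1,\dots,P_{L-1})$. From $z_{L-1}=P_kz_k+\sum_{k<l<L}P_lb_l$ we obtain
$$\tilde z_{L-1}\le e^2\big(z_{L-1}+CL^{-1/2}\|P\|\big).$$
There are two cases.

- If $u\ge L^{-1/2}$, then $\tilde u\le2u$ and $uz_{L-1}\le y$. Also $u\|P\|\le C\sqrt L$ by Lemma A.1.
- If $u<L^{-1/2}$, then $\tilde u\le2L^{-1/2}$. Condition (C2) gives $w_l^2\le1+2/L$ and $\sum_{l<L}b_l^2\le2$. So $z_{L-1}$ and $\|P\|$ are both at most $C\sqrt L$.

In both cases $\tilde h=\tilde u\tilde z_{L-1}\le C$. Hence also $\tilde a\le C$ and $\tilde z_L\le C$.

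The polynomials $a,h,z_L$ have nonnegative coefficients, and $\theta$ has nonnegative entries. They are therefore bounded by $C$ on the whole complex ball of radius $L^{-1/2}$ around $\theta$. Cauchy's estimates along complex lines give the derivative bounds on the ball of half that radius. The bounds for $R$ follow by the chain rule. ∎

### A.2 One-step analysis

A superscript $+$ denotes a value after one step of size $\eta\le\kappa/L$.

**Lemma A.3.** *If $\kappa$ is small enough, the successor of a good iterate satisfies (G1)–(G3). Moreover,*

- *$\|\theta^+-\theta\|\le\frac12L^{-1/2}$;*
- *$b_l^+\le2b_l+1/L$ for $l<L$;*
- *$h\ge h_0$ implies $h^+\ge h_0$.*

*Proof.* By Lemma A.2, both $\theta^+$ and $\theta+\eta r\nabla z_L$ lie within distance $C\kappa L^{-1/2}\le\frac12L^{-1/2}$ of $\theta$. The Hessian bound gives $R^+\le R-\frac\eta2\|\nabla R\|^2$. So (G2) and (C2) hold at the successor. By (G3),
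$$b_l^+\le b_l+\eta y(1+12yLb_l)\le2b_l+1/L.$$

Next we check (G1). The biases do not decrease. The hidden weights stay positive, because $w_l\ge\sqrt{\Lambda/2}>L^{-1/2}$. If $h\le\frac32h_0$, then neither $u$ nor $h$ decreases, by Lemma 4.3. Otherwise $h^+\ge h-C\kappa\ge h_0$, and $z_{L-1}^+>0$ forces $u^+>0$. This also proves the claim about $h^+$.

Since $s\nabla a$ has nonnegative entries, $0\le\theta^+\le\theta+\eta r\nabla z_L$ coordinatewise. The polynomial $z_L$ is monotone on the nonnegative orthant, so
$$z_L^+\le z_L+C\eta Lr\le z_L+r=y.$$
Thus $r^+\ge0$, and (G1) holds.

For (G3), suppose first that $u\le L^{-1/2}$. Then $u^+\le2L^{-1/2}$, which gives the cubic bound. By (C2), $(w_l^+)^2\le1+5/L$. So $p_l^+\le2e^{5/2}L^{-1/2}\le1$ for $l<L$.

Now suppose that $u>L^{-1/2}$. By (3.1),
$$0\le w_j^+/w_j\le1+\eta r\,h_j/w_j^2\qquad(1\le j\le L).$$
Lemma A.1 and $h/u^2\le yL$ give $\sum_{j\le L}h_j/w_j^2\le6yL$. Take $\kappa\le1/(6y^2)$, so that $6yL\eta r\le1$. Then
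$$p_l^+\le p_l\,e^{6yL\eta r}\le p_l+12yL\,\eta rp_l=p_l+12yL(b_l^+-b_l).$$
Finally, $u^+\le u(1+x)$ with $x=\eta ry/u^2\le1/6$. Hence
$$(u^+)^3\le u^3(1+4x)=u^3+4y(b_{L-1}^+-b_{L-1}).$$
Both inequalities in (G3) are preserved. ∎

### A.3 Proof of Theorem 4.6

Every good iterate has $a\ge0$, and hence $\mathcal R\ge R_*$. If all iterates are good, we are done. Otherwise let $T$ be the first one that is not.

The trajectory is regular on $[0,T-1]$. Conditions (C1) and (C2) follow from (G1) and (G2). Condition (C3) follows from (G3) and Lemmas A.1 and A.3. For (C4), Lemma A.3 shows that the iterates with $h<h_0$ form an initial segment. By Lemma 4.3, their learning rates sum to at most $L^{-1/3}+1/L$, and $r\le y$ on them.

Lemma 4.5 now gives $\beta(T-1)\le\beta_0-c$. Hence $\beta(T)\le\beta_0-c+y/L<\beta_0$. By Lemma A.3, the only condition that can fail at $T$ is $w_1^2\ge\omega$.

So $w_1$ has crossed downwards the interval $[\sqrt{1-\delta},\sqrt{1-\delta/2}]$ in the first case, or $[\sqrt\Lambda,2\sqrt\Lambda]$ in the second. Each interval has length at least $L^{-1/2}$, and each step has length at most $\frac12L^{-1/2}$. The downward steps that start inside the interval must therefore cover a distance of at least $\frac12L^{-1/2}$.

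By (4.6), each such step covers at most $Ce^{-\delta L/5}$ in the first case, and at most $(L!)^{-1/2+o(1)}$ in the second. Thus $T\ge e^{cL}$ and $T\ge(L!)^{1/2-o(1)}$, respectively. ∎
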